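# A Short Proof of the Expressive Limits of Diagonal SSMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal State-Space Models (SSMs) are cheap to parallelize, but they can track only certain kinds of state. Shakerinava, Khavari, Ravanbakhsh and Chandar showed that $k$ input-Dependent Complex-valued Diagonal (DCD) layers can track a group at finite precision exactly when the group has a subnormal series of length $k$ with Abelian factors. We give a short, elementary proof of this theorem. For necessity, exchanging two adjacent blocks of input shifts the state of a layer by a fixed vector, and by the pigeonhole principle some such shift is lost in rounding. The argument needs no classification of affine dynamics and no semigroup theory. In exact arithmetic it reduces to the identity $uvuv=vuuv$. For sufficiency, one telescoping formula defines all the layers.

## 1 Introduction

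To choose between sequence architectures, one needs to know what each of them cannot compute. State-tracking is a standard test. A model reads a list of operations, such as swaps of program variables, and must report their combined effect after every step. When the operations are reversible they form a group, and the structure of that group measures the difficulty of the task.

For diagonal SSMs, Shakerinava et al. (2026) found the exact answer: each layer accounts for one Abelian factor of a subnormal series. The obstacle in the lower bound is the additive input term, which lets the updates of one layer fail to commute. The known proofs deal with it by first finding a part of the model on which the updates do commute. The original proof classifies the dynamics of each coordinate and rebuilds the model until only rotations about common centers remain. The shortest later proof that we know (Santoni, 2026) assumes exact arithmetic and passes to groups inside the transition semigroup.

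In this work, we show that this reduction can be skipped. For each commutator it is enough to find two inputs that a layer confuses and whose products differ by that commutator. A pigeonhole argument finds them in the original model. It is the same argument whether the layer contracts, expands, rotates or drifts, and it allows rounding.

Section 4 states the theorem and three lemmas, and Appendix B contains the complete proofs. The only outside result they use is that a finite Abelian group is a product of cyclic groups.

## 2 Background

### 2.1 SSMs

**Definition 1 (DCD SSM).** A $k$-layer DCD SSM has a state $q=(h^{(1)},\dots,h^{(k)})$ with $h^{(r)}\in\mathbb C^d$, and an initial state $q_0$. On the token $x_t$ it updates the layers $r=1,\dots,k$ in turn by

$$
h^{(r)}_t=\lambda^{(r)}(z^{(r)}_t)\odot h^{(r)}_{t-1}+b^{(r)}(z^{(r)}_t),
\qquad z^{(r)}_t=\bigl(x_t,h^{(1)}_t,\dots,h^{(r-1)}_t\bigr),
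$$

and outputs $\operatorname{dec}(q_t,x_t)$. Here $\odot$ is the coordinatewise product, and $\lambda^{(r)}$, $b^{(r)}$ and $\operatorname{dec}$ are arbitrary functions.

**Closed form.** When a word $w$ is read from the state $q$, layer $r$ is given a sequence of diagonal affine maps. We write $A^{(r)}_{q,w}$ for their composition. It is again a diagonal affine map, and it depends only on $w$ and the first $r-1$ layers of $q$.

**Rounding.** A *rounding* is a nondecreasing map $\mathbb R\to\mathbb R$ with finite range, such as truncation or rounding to nearest in a fixed- or floating-point format. We write $h\approx h'$ if two vectors agree once the real and imaginary parts of all their coordinates are rounded.

Shakerinava et al. introduce their conventions on finite precision in the course of their proofs. We collect them in a definition.

**Definition 2 (Finite precision).** A DCD SSM runs at finite precision if the following hold for some rounding.

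- **(P1) Finite memory.** The reachable stored states form a finite set, on which each token $x$ acts by a map $q\mapsto q\cdot x$. For each $r$, the first $r$ layers of $q\cdot x$ depend only on $x$ and the first $r$ layers of $q$.
- **(P2) Overflow.** A coordinate that overflows takes the value $\mathtt{inf}$ and keeps it.
- **(P3) Equality at finite precision.** Let $q$ be a reachable state with $r$th layer $h$, and let the words $w,w'$ cause no new overflow when read from $q$. If $A^{(r)}_{q,w}(h)\approx A^{(r)}_{q,w'}(h)$ on the coordinates where $h$ is not $\mathtt{inf}$, then $q\cdot w$ and $q\cdot w'$ have the same $r$th layer.

They use (P1) in the proofs of their Lemma 4 and Theorem 2. They use (P2) and (P3) in the proofs of their Lemmas 1 and 3, where the effect of a word is computed from its closed form up to $\approx$.

Condition (P3) holds if the stored value is the rounded closed form. All three conditions hold in exact arithmetic with finitely many reachable states, for any rounding that separates those states. Condition (P3) cannot be omitted, since Appendix A shows that the theorem is false without it.

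### 2.2 Groups, Automata, and State-Tracking

Tokens are the elements of a group $G$ with identity $e$. We write $\langle g\rangle$ for a one-letter word, $\varnothing$ for the empty word, and $\pi(w)\in G$ for the product of the letters of $w$. A model *tracks* $G$ if its output after every nonempty word $w$ is $\pi(w)$. We take $G$ to be finite. This is forced by (P1), because the words $\langle g\rangle\langle e\rangle$ must lead to distinct states.

A subgroup $K\le H$ that contains every commutator $gg'g^{-1}g'^{-1}$ of $H$ is normal in $H$, since $gng^{-1}=(gng^{-1}n^{-1})n\in K$ for $n\in K$. The quotient $H/K$ is then Abelian.

A reachable state $q$ is *recurrent* if for every word $w$ there is a word $z$ with $q\cdot wz=q$. Such a state exists under (P1). Indeed, take a reachable $q$ from which the fewest states can be reached. Then $q\cdot w$ reaches the same states as $q$, and $q$ is one of them.

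## 3 Related Work

Merrill et al. (2024) bound the state-tracking ability of SSMs through circuit complexity. Sarrof et al. (2024) and Grazzi et al. (2025) give unconditional limits at finite precision, which tie parity and modular counting to the eigenvalues of the transitions.

Shakerinava et al. (2026) prove the theorem treated here. They use four lemmas to reduce each layer to rotations. They then partition the group into decoding sets and check the subgroup property, normality and commutativity in turn. We keep two of their ideas: working in a strongly connected part of the state space, and using inputs that return the lower layers to where they started. We use none of their lemmas.

Santoni (2026, Proposition 14) obtains the lower bound in exact arithmetic with finitely many reachable states. That proof has three steps. Permutation groups induced by diagonal affine maps are Abelian. Hence the subgroups of the transition semigroup of a stack are iterated Abelian extensions. Finally, the tracked group is an image of one of these subgroups. In our proof no group has to be found inside the model. Under Santoni's hypotheses, our whole lower bound is Lemma 2 and Remark 1.

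Shikder et al. (2026, Proposition 2) prove the criterion for commutative layers without decay or an additive term. Rochau (2026, Corollary 14) proves it for simultaneously triangularizable layers in a different model, with exact arithmetic, bounded states and continuity assumptions. Heo et al. (2026) relate depth to the derived length of Lie algebras. Nowak et al. (2026) describe stacks by wreath products of monoids and show that expressivity depends on the arithmetic model.

Two classical ideas also enter. Lemma 1 orders subset sums along a monotone chain, as in Erdős's (1945) treatment of the Littlewood–Offord problem. Lemma 3 uses the coset coordinates behind the embedding theorem of Krasner and Kaloujnine (1951), as do the constructions of Shakerinava et al., Shikder et al. and Rochau. For sufficiency, our contribution is only the shorter verification.

## 4 Theoretical Results

### 4.1 Single-Layer DCD SSM

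The main idea is already visible for one layer.

**Theorem 1 (Shakerinava et al., 2026).** *A group is tracked at finite precision by some single-layer DCD SSM if and only if it is Abelian.*

This is the case $k=1$ of Theorem 2, so it needs no separate proof. To see the idea, take two words $u$ and $v$. The affine maps of $uv$ and $vu$ may differ, but they have the same linear part. The next lemma says that rounding must sometimes confuse two such maps. Words in affine maps act from left to right.

**Lemma 1.** *Fix a rounding, a vector $h\in\mathbb C^d$, and affine maps $\alpha,\beta$ of $\mathbb C^d$ with the same linear part. There are $m\ge0$ and a word $y$ in $\alpha,\beta$ such that*

$$
h\cdot\alpha^m\alpha\,y\;\approx\;h\cdot\alpha^m\beta\,y .
$$

The proof is in Appendix B.1.

Thus, in some context, the layer does not notice when $uv$ is replaced by $vu$. In a group the context cancels, which forces $\pi(uv)=\pi(vu)$.

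### 4.2 Multi-Layer DCD SSM

**Theorem 2 (Shakerinava et al., 2026).** *A group $G$ is tracked at finite precision by some $k$-layer DCD SSM if and only if there is a series*

$$
G=G_k\trianglerighteq G_{k-1}\trianglerighteq\dots\trianglerighteq G_0=\{e\}
$$

*in which every factor $G_{i+1}/G_i$ is Abelian.*

The series can be read directly from the model. Suppose that a $k$-layer model tracks $G$ at finite precision, and fix a recurrent state $q$. Write $w\sim_r w'$ if $q\cdot w$ and $q\cdot w'$ agree in their first $r$ layers. Call $w$ an *$r$-loop* if $w\sim_r\varnothing$, and set

$$
H_r=\{\pi(w): w\text{ is an }r\text{-loop}\}.
$$

**Lemma 2.** *The sets $H_r$ form a chain of subgroups $G=H_0\ge H_1\ge\dots\ge H_k=\{e\}$. If $w\sim_r w'$, then $\pi(w')\pi(w)^{-1}\in H_r$.*

The proof is in Appendix B.2 and uses no arithmetic.

When the input is made of $(r-1)$-loops, layer $r$ behaves like a single layer. Lemma 1 then supplies two confused words, and Lemma 2 turns them into a commutator in $H_r$.

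**Remark 1 (Exact arithmetic).** With exact arithmetic and finitely many states, the confused words can be written down. Any $(r-1)$-loops $u,v$ satisfy

$$
uv\,uv\;\sim_r\;vu\,uv .
$$

To see this, fix a coordinate of layer $r$, and let $P$ be the finite set of its values after $(r-1)$-loops. The words $uv$ and $vu$ act on $P$ by affine maps with the same slope. If the slope is zero, the final $uv$ erases any difference. Otherwise both maps permute $P$ and differ by a constant, and summing over $P$ shows that this constant is zero. Lemma 2 now gives $\pi(vu)\pi(uv)^{-1}\in H_r$. So $H_r$ contains the commutators of $H_{r-1}$, which proves necessity in this setting.

For the converse, we first choose what each layer stores. Its transition is then the new value divided by the old one, coordinate by coordinate. The next lemma ensures that the lower layers determine this ratio.

**Lemma 3.** *Let $K\trianglelefteq H\le G$ with $H/K$ Abelian. There is a map $\chi$ from $G$ to vectors of roots of unity such that, for $g,x\in G$:*

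1. *the ratio $\chi(g)/\chi(gx^{-1})$ depends only on $x$ and the coset $Hg$;*
2. *the coset $Hg$ and the vector $\chi(g)$ together determine $Kg$.*

The proof is in Appendix B.3. Appendix B.4 combines the three lemmas to prove Theorem 2.

## 5 A Diagonal SSM for $S_3$

Let $c$ be a $3$-cycle and $s$ a transposition, so that $sc=c^{-1}s$.

**One layer fails.** The words $(s,c,s,c)$ and $(c,s,s,c)$ have products $e$ and $c^2$. The identity in Remark 1 does not use recurrence, so it also holds from the initial state. An exact single layer with finitely many states therefore ends both words in the same state, on the same token, and errs on one of them.

**Two layers suffice.** Take the series $S_3\trianglerighteq C_3\trianglerighteq\{e\}$ and let $\omega=e^{2\pi i/3}$. The construction stores $c^js^a$ as the pair $\bigl((-1)^a,\omega^j\bigr)$. Since

$$
c^js^a\cdot c^{j'}s^{a'}=c^{\,j+(-1)^aj'}s^{a+a'},
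$$

the token $c^{j'}s^{a'}$ multiplies the two layers by $(-1)^{a'}$ and $\omega^{(-1)^aj'}$. The second layer obtains the sign it needs as $(-1)^a=(-1)^{a'}h^{(1)}_t$. Up to conventions, this is the model in Section 5 of Shakerinava et al. (2026).

## 6 Discussion

Apart from discarding overflowed coordinates, the proof uses diagonality only to say that $uv$ and $vu$ have the same linear part. In the absence of overflow, the lower bound therefore holds whenever the transition matrices within each layer commute.

The proof also separates the roles of the precision assumptions. Finite memory gives the chain of subgroups, and (P3) makes its factors Abelian. The argument does not cover lower layers with a continuum of states, for which see Rochau (2026). Nor does it cover arithmetic in which rounding errors accumulate freely, where the theorem fails (Appendix A).

## 7 Conclusion

The lower bound for diagonal SSMs follows from two facts. The products of loops at a recurrent state form a chain of subgroups, and a layer at finite precision must miss some exchange of two adjacent loops of the layers below. The matching construction is a telescoping product.

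## A Background: Why (P3) Is Needed

This appendix justifies Definition 2 and is not used in the proof of Theorem 2. Suppose that each step is rounded separately, $h_t=\lfloor\lambda\odot h_{t-1}+b\rfloor$, with the floor applied to real and imaginary parts. We show that some stack satisfying (P1) and (P2) then tracks any given finite group, including the non-solvable group $A_5$.

**Rounded steps can permute points freely.** Let $n=|G|$, $B=n+1$ and $\delta=1/(4B)$. For $h=x+iy$ with integers $|x|,|y|,|c|\le B$, direct calculation gives

$$
\lfloor h-i\delta(h-B-ic)\rfloor=h-\mathbf 1[y<c],
\qquad
\lfloor h+i\delta(h+B-ic)\rfloor=h-\mathbf 1[y>c].
$$

On the square $|x|,|y|\le n$, applying both maps and then adding $1$ moves the row $y=c$ one step to the right and fixes the other rows. Conjugating by powers of $i$ moves any one row or column a step in either direction.

Encode the $j$th element of $G$ by $j+ij$. To apply a permutation $\sigma$, first slide each row $j$ until its point is at $\sigma(j)+ij$. The points now lie in distinct columns, so we can slide each column until its point is at $\sigma(j)+i\sigma(j)$. Hence right multiplication by any $g\in G$ is carried out by a finite program of injective rounded steps. Pad these programs with identity steps to a common length $T=2^p$.

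**The stack.** The first $p+1$ layers have states $\pm1$ and count time modulo $2T$. Each changes sign when the new values of all layers below it are $+1$. The next layer stores the last $2T$ tokens by overwriting coordinate $t\bmod 2T$ with the index of $x_t$.

Cut the input into blocks of length $T$. The top layer starts at the code of $e$ and is idle during the first block. During each later block it runs the program for the product of the previous block, which the lower layers determine. The decoder undoes the steps made so far in the current block. It then multiplies the encoded element by the stored tokens of the previous and current blocks, and obtains $x_1\cdots x_t$. The stack has finitely many states and never overflows.

## B Proofs

### B.1 Proof of Lemma 1

Write $\alpha(h)=\Lambda h+b$ and $\beta(h)=\Lambda h+b'$. In a word of length $n$, changing the $j$th letter from $\alpha$ to $\beta$ adds $c_j=\Lambda^{n-j}(b'-b)$ to the result, whatever the other letters are.

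Let $N$ be the number of $\approx$-classes and take $n=4^dN$. For some $N$ indices $j$, the vectors $c_j$ lie in one closed orthant of $\mathbb C^d=\mathbb R^{2d}$. Start from $\alpha^n$ and change these $N$ letters one at a time, from right to left. Each real coordinate of the result moves monotonically, and so does its rounding. Two of the $N+1$ results have the same rounding, so by monotonicity two consecutive ones do. Their words have the form $\alpha^m\alpha y$ and $\alpha^m\beta y$. ∎

### B.2 Proof of Lemma 2

By (P1), $w\sim_r w'$ implies $wz\sim_r w'z$ for every word $z$. So the $r$-loops, which include $\varnothing$, are closed under concatenation, and $H_r$ is a subgroup of the finite group $G$. Every word is a $0$-loop, and every $r$-loop is an $(r-1)$-loop.

Let $w$ be a $k$-loop, and let $p$ be a word with $q_0\cdot p=q$. The inputs $p\langle e\rangle$ and $pw\langle e\rangle$ end in the same state on the same token, so $\pi(p)=\pi(p)\pi(w)$. Hence $H_k=\{e\}$.

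Finally, let $w\sim_r w'$ and choose $z$ with $q\cdot wz=q$. Both $wz$ and $w'z$ are $r$-loops, so $\pi(w')\pi(w)^{-1}=\pi(w'z)\pi(wz)^{-1}\in H_r$. ∎

### B.3 Proof of Lemma 3

Since $H/K$ is a product of cyclic groups, there is a homomorphism $\varphi$ with kernel $K$ from $H$ to vectors of roots of unity. Choose a representative $s$ of each coset $Hs$, and define $\chi(as)=\varphi(a)$ for $a\in H$. Then

$$
\chi(ag)=\varphi(a)\odot\chi(g)\qquad(a\in H,\ g\in G).
$$

Replacing $g$ by $ag$ multiplies both $\chi(g)$ and $\chi(gx^{-1})$ by $\varphi(a)$, which proves (1). Also, $\chi(ag)=\chi(g)$ only if $a\in K$, which proves (2). ∎

### B.4 Proof of Theorem 2

($\Rightarrow$) Take $q$ and $H_r$ as in Section 4.2. No word read from $q$ causes a new overflow, since by (P2) the model could then never return to $q$. We may therefore ignore the coordinates that are $\mathtt{inf}$ in $q$.

Fix $1\le r\le k$. Let $u,v$ be $(r-1)$-loops, and put

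$$
\alpha=uv\,(uv)^{|G|-1},\qquad \beta=vu\,(uv)^{|G|-1}.
$$

Then $\pi(\alpha)=e$, and $\pi(\beta)=\pi(v)\pi(u)\pi(v)^{-1}\pi(u)^{-1}$.

When a concatenation of copies of $u$ and $v$ is read from $q$, every copy starts with the first $r-1$ layers as they are in $q$. So every copy of $u$ contributes the same map $A^{(r)}_{q,u}$ to the closed form, and every copy of $v$ contributes $A^{(r)}_{q,v}$. Diagonal matrices commute, so the maps of $\alpha$ and $\beta$ have the same linear part.

Apply Lemma 1 to these two maps, with $h$ the $r$th layer of $q$. By (P3), the resulting words $\alpha^m\alpha y$ and $\alpha^m\beta y$ leave layer $r$ in the same state. Both are $(r-1)$-loops, so

$$
\alpha^m\alpha y\;\sim_r\;\alpha^m\beta y .
$$

Their products are $\pi(y)$ and $\pi(\beta)\pi(y)$, and Lemma 2 gives $\pi(\beta)\in H_r$. Thus $H_r$ contains every commutator of $H_{r-1}$, so it is normal in $H_{r-1}$ with Abelian quotient. The required series is $G_i=H_{k-i}$.

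($\Leftarrow$) Given the series, put $H_r=G_{k-r}$. Let $\chi_r$ be the map of Lemma 3 for $H_r\trianglelefteq H_{r-1}$, padded with ones to a common width. Encode $g\in G$ by the state

$$
E(g)=(\chi_1(g),\dots,\chi_k(g)).
$$

Since $H_0g=G$, repeated use of (2) shows that the first $r$ entries of $E(g)$ determine $H_rg$. In particular $E$ is injective, and by (1) the formula

$$
\lambda^{(r)}\bigl(x,\chi_1(g),\dots,\chi_{r-1}(g)\bigr)=\chi_r(g)/\chi_r(gx^{-1})
$$

is well defined. Extend $\lambda^{(r)}$ arbitrarily to other arguments, and set $b^{(r)}=0$ and $q_0=E(e)$.

The token $x$ takes $E(g)$ to $E(gx)$. Indeed, once the lower layers hold their entries of $E(gx)$, layer $r$ multiplies $\chi_r(g)$ by $\chi_r(gx)/\chi_r(g)$. So the state after $w$ is $E(\pi(w))$, and the decoder $E^{-1}$ outputs $\pi(w)$. The model has exactly $|G|$ reachable states, all made of roots of unity, and it satisfies Definition 2 for any rounding that separates them. ∎
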